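# Every Basis Function of Infinite Rank Costs an Equi-Join

Claude

*Autonomous unpublished manuscript*

### Circuit Lower Bounds for Exact Regression over Joins

## Abstract

We study the cost of non-linear basis functions in least squares regression over join queries. Schleich's factorised learner supports a basis function over several features by adding a relation to the query, which can make an acyclic query cyclic. The extra join is known to be avoidable for functions of finite rank, that is, for finite sums of products of single-feature functions.

We prove a converse that holds for every other function, with no assumption of continuity or computability. Our model is exact computation by arithmetic circuits whose inputs are the tuple multiplicities. Each basis function of infinite rank has a set $U$ of at least two features with the following property. On every connected query and every database, with worst-case feature values and constantly many added tuples, the cost of learning is at least the border complexity of the weighted count of the join with an extra equality on $U$, up to a constant factor and a linear additive term. On path queries, the cofactors of any function of infinite rank are thus as hard as counting cycles, and the equality predicate attains this bound.

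The proof rests on a Ramsey-type theorem. Every function of infinite rank has arbitrarily large equality arrays in the Zariski closure of the sums of constantly many of its scaled subarrays. For functions of two features, two summands suffice. No hardness hypothesis is used.

# Chapter 1. Introduction

Training datasets are often defined by joins that are much larger than the input database. Schleich [19] and Schleich, Olteanu and Ciucanu [20] showed that least squares regression need not enumerate such a join. For a query $Q$ and a database $\mathbf D$, their system **F** computes the cofactor matrix of a linear model in time $O(|\mathbf D|^{\mathit{fhtw}(Q)})$, where *fhtw* is the fractional hypertree width.

**F** also supports basis functions over several features. For each one, it extends the query with a virtual relation on those features and factorises the extended query [19, Theorem 3.8]. This paper asks for which basis functions the cost of an extra join can be avoided.

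## 1.1 Motivation and Challenges

For the interaction $xy$ the virtual relation is unnecessary, since $x$ and $y$ can be absorbed into the multiplicities of the input tuples. The same holds for every function of finite rank. This observation underlies polynomial regression over joins [3].

The remaining functions have little in common. The function $|x-y|$ has a kink from which one can read off whether $x=y$. The sigmoid of $x+y$ is smooth and has no such test built in. A user-defined function may have no formula at all.

A function of two features with infinite rank does have an invertible $n\times n$ submatrix for every $n$, and multiplying by the inverse yields the equality predicate. The inverse is dense, however. Storing it takes a relation with $n^2$ tuples, while the database may have only $O(n)$. A tight reduction must produce equality with constant overhead per tuple.

## 1.2 Contributions

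Our main result is that every basis function of infinite rank forces the learner to pay for an extra equi-join (Theorem 3.1). The bound holds database by database, for worst-case feature values. It applies to exact arithmetic circuits, which may use subtraction, division, fast matrix multiplication and data-dependent plans. The equi-join is measured by border complexity, the standard relaxation of circuit size that admits limits.

The main tool is a theorem on arbitrary functions of $k$ arguments (Theorem 3.3). Under scaling, bounded sums and Zariski closure, every function of infinite rank yields one of the $2^k-k-1$ equality predicates. No predicate can be dropped from this list.

We derive three consequences in the same model.

- On a path query with features at its ends, the cheapest interaction of infinite rank costs as much as the corresponding cycle query.
- Products of copies of any one binary interaction of infinite rank make star queries as hard as arbitrary joins.
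- For a continuously differentiable loss, exact gradients incur the equi-join unless the loss is an exponential polynomial. This covers the logistic and Huber losses.

These bounds are unconditional, but they are relative to the cost of cyclic joins, for which superlinear circuit lower bounds remain open. For circuits that follow a single plan, as **F** does, we add an absolute and tight quadratic bound. None of our results excludes fast approximate learning.

## 1.3 Outline

**Chapter 2** defines the learning problem and the cost model. **Chapter 3** states the results and illustrates them. **Chapter 4** discusses related work, and **Chapter 5** concludes. The **Appendix** gives the proofs.

# Chapter 2. Preliminaries

This chapter fixes notation. Constants in $O(\cdot)$ may depend on the query and the basis functions, but not on the database. We write $[n]=\{1,\dots,n\}$.

## 2.1 Regression over Weighted Joins: A Primer

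Let $Q$ be a natural join of $m$ distinct relations whose hypergraph is connected. A database $\mathbf D$ has $|\mathbf D|\ge1$ tuples, and its attribute values are identifiers in $[n]$. Each tuple has a variable *weight*, which stands for its multiplicity. The weight $w(t)$ of $t\in Q(\mathbf D)$ is the product of the weights of the $m$ tuples that form it.

There are $k$ features. Feature $j$ has an arbitrary non-empty domain $X_j$ and is attached to an attribute $A_j$. The real-valued label is also attached to an attribute. An *encoding* $e$ gives the values of these columns: it consists of maps $e_j:[n]\to X_j$ and a similar map for the label.

A *basis function* is any function $\phi:X_1\times\dots\times X_k\to\mathbb R$. With an encoding, it defines the array
$$(\phi\circ e)(i_1,\dots,i_k)=\phi(e_1(i_1),\dots,e_k(i_k)).$$
Every array $T:[n]^k\to\mathbb C$ defines a polynomial of degree at most $m$ in the weights:
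$$\mathrm{Agg}_{\mathbf D}(T)=\sum_{t\in Q(\mathbf D)}w(t)\,T(t.A_1,\dots,t.A_k).$$

A model is a list of linearly independent basis functions $\phi_1,\dots,\phi_b$. Its cofactor matrix $C$ has entries $\mathrm{Agg}_{\mathbf D}((\phi_i\phi_j)\circ e)$. Its least squares parameters are $\theta=C^{-1}a$, where $a_i$ is the weighted sum over the join of $\phi_i$ times the label.

The *rank* of a function $\phi$ with values in a field $K$ is the least $r$ such that
$$\phi(x_1,\dots,x_k)=\sum_{l=1}^r\prod_{j=1}^k g_{l,j}(x_j)$$
for some functions $g_{l,j}:X_j\to K$. It is infinite if there is no such $r$. For basis functions we take $K=\mathbb C$.

For $U\subseteq[k]$, the array $\mathrm{Eq}_U$ on $[n]^k$ is $1$ where the indices in $U$ all agree, and $0$ elsewhere. Thus $\mathrm{Agg}_{\mathbf D}(\mathrm{Eq}_U)$ is the weighted count of $Q$ with an extra equi-join on the attributes $A_j$, $j\in U$.

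**Example 2.1** The path query
$$P_m=R_1(B_0,B_1)\bowtie\dots\bowtie R_m(B_{m-1},B_m)$$
lists itineraries of $m$ flights. Attach the temperature $x$ of the origin to $B_0$ and the temperature $y$ of the destination to $B_m$. The interaction $(x-y)^2$ has rank three, while $|x-y|$ has infinite rank. If $W_i$ is the sparse matrix of weights of $R_i$, then
$$\mathrm{Agg}_{\mathbf D}(\mathrm{Eq}_{\{1,2\}})=\operatorname{tr}(W_1\cdots W_m).$$
This polynomial counts round trips, so it belongs to a cyclic query when $m\ge3$. □

## 2.2 Arithmetic Circuits: A Primer

A circuit applies $+,-,\times,\div$ to the weights and to arbitrary complex constants. Its size is the number of operations.

Let $\mathrm{Learn}(\mathbf D)$ be the size of the smallest circuit for $\theta$, maximised over the encodings for which $\det C$ is not the zero polynomial. The circuit may depend on both $\mathbf D$ and $e$. Sorting, indexing, planning and evaluating basis functions are therefore free. Branching on the weights does not help either. If a finite computation tree is correct on all positive integer weights, one leaf receives a Zariski-dense set of inputs, and its path is a circuit for $\theta$.

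For a polynomial $f$ of degree at most $m$, the *border size* $\underline L(f)$ is the least $s$ such that $f$ is a coefficientwise limit of polynomials of degree at most $m$ with division-free circuits of size at most $s$. We use the following standard facts [10].

**Proposition 2.2** *For polynomials of degree at most $m$ in $N$ variables:*

1. *The set $\{f:\underline L(f)\le s\}$ is Zariski closed and has dimension at most $2s+1$.*
2. *We have $\underline L(f+g)\le\underline L(f)+\underline L(g)+1$. Multiplying the variables by constants adds at most $N$ to the border size.*
3. *(Strassen [21]) A polynomial with a circuit of size $s$ has a division-free circuit of size $O(m^2(s+N))$.*

For the first item, there are finitely many circuit shapes, each with at most $2s+1$ constants. The polynomials they compute form a constructible set, whose Euclidean and Zariski closures coincide.

Finally, let
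$$\mathrm{Cof}_\phi(\mathbf D)=\max_e\ \underline L\big(\mathrm{Agg}_{\mathbf D}(\phi\circ e)\big).$$
This is the border size of the single cofactor that pairs $\phi$ with an intercept.

# Chapter 3. Regression with Basis Functions of Infinite Rank

This chapter presents the main theorem, its two ingredients, and its consequences. Let $\mathbf D^+$ be $\mathbf D$ with the $b$ tuples $(n+l,\dots,n+l)$, $l\in[b]$, added to each relation.

**Theorem 3.1** *Fix a connected join query $Q$ and a model $\phi_1,\dots,\phi_b$.*

1. *If every $\phi_i$ has finite rank, then $\mathrm{Learn}(\mathbf D)=O(|\mathbf D|^{\mathit{fhtw}(Q)})$.*
2. *If some $\phi=\phi_i$ has infinite rank, then there is a set $U\subseteq[k]$ with $|U|\ge2$, depending only on $\phi$, such that for every database $\mathbf D$*
$$\underline L\big(\mathrm{Agg}_{\mathbf D}(\mathrm{Eq}_U)\big)=O\big(\mathrm{Cof}_\phi(\mathbf D)+|\mathbf D|\big)
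\quad\text{and}\quad
\mathrm{Cof}_\phi(\mathbf D)=O\big(\mathrm{Learn}(\mathbf D^+)+|\mathbf D|\big).$$

Part 1 is the known argument for polynomial models [3], and we include it for comparison. Part 2 is new. If the attributes of $U$ lie in one relation, the equality is a selection and the bound imposes no penalty. The bound matters when the equality closes a cycle.

The **first ingredient** identifies operations on basis functions that cost only a constant factor. A *scaled subarray* of a $K$-valued function $\phi$ is an array on $[n]^k$ of the form
$$T(i_1,\dots,i_k)=\alpha_1(i_1)\cdots\alpha_k(i_k)\,\phi(e_1(i_1),\dots,e_k(i_k)),$$
with arbitrary maps $\alpha_j:[n]\to K$ and $e_j:[n]\to X_j$. Let $\mathcal S_{c,n}(\phi)$ be the Zariski closure of the set of sums of $c$ scaled subarrays. It consists of the arrays that satisfy every polynomial equation satisfied by all such sums.

**Proposition 3.2** *Every $T\in\mathcal S_{c,n}(\phi)$ satisfies*
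$$\underline L(\mathrm{Agg}_{\mathbf D}(T))\le c\,\big(\mathrm{Cof}_\phi(\mathbf D)+|\mathbf D|+1\big).$$

The **second ingredient** is that these operations always produce an equality.

**Theorem 3.3** *Let $\phi:X_1\times\dots\times X_k\to\mathbb C$ have infinite rank. There are a set $U\subseteq[k]$ with $|U|\ge2$ and a constant $c$ such that $\mathrm{Eq}_U\in\mathcal S_{c,n}(\phi)$ for all $n$. If $k=2$, one can take $c=2$.*

What makes the reduction tight is that $c$ does not depend on $n$.

## 3.1 Extracting the Equality

Different functions yield the equality for different reasons.

**Example 3.4** For the absolute difference, three scaled subarrays give the identity matrix without any limit:
$$\tfrac12|i-j+1|-|i-j|+\tfrac12|i-j-1|=\mathrm{Eq}_{\{1,2\}}(i,j).$$

The sigmoid of $x+y$ equals $u/(u+v)$ with $u=e^x$ and $v=e^{-y}$. Its scaled subarrays include the matrices $\varepsilon/(u_i+v_j)$ for all positive $u_i,v_j$. A polynomial equation valid for these matrices stays valid for all complex $u_i,v_j$ with non-zero denominators. Taking $u_i=i$ and $v_j=\varepsilon-j$ gives $\varepsilon/(i-j+\varepsilon)$, which tends to the identity as $\varepsilon\to0$. Here the equality comes from a pole that no real feature values approach.

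The Gaussian $e^{-(x-y)^2}$ scales to $e^{2xy}$. For $x_i=(d+1)^i$, the monomials in $e^{2x_1y},\dots,e^{2x_ny}$ with exponents at most $d$ are linearly independent functions of $y$. Hence no non-zero polynomial of degree at most $d$ vanishes on all its $n\times n$ submatrices. As $d$ is arbitrary, $\mathcal S_{1,n}$ contains every matrix.

The Gaussian can in fact cost more than equality. Take $P_2$ with a single value of $B_1$ and $n$ tuples per relation. Propositions 3.2 and 2.2(1) give $\mathrm{Cof}_\phi=\Omega(n^2)$, whereas equality costs $O(n)$. □

For two features, the proof of Theorem 3.3 maps the rows of $\phi$ into a field by means of an ultrafilter. It then shows that one of four things happens. The rows differ from a finite-rank function on exceptional sets, or generate ever larger subfields, or have ever new poles, or have poles of unbounded order. Each case yields the identity matrix. For more features, a Ramsey argument handles the functions that do not reduce to two.

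The list of equalities in Theorem 3.3 is the shortest possible.

**Proposition 3.5** *Let $|U|,|U'|\ge2$, and let $\phi$ on $\mathbb N^k$ indicate that the arguments in $U$ agree. If some $c$ satisfies $\mathrm{Eq}_{U'}\in\mathcal S_{c,n}(\phi)$ for all $n$, then $U'=U$.*

## 3.2 Learning over Path Queries

Fix $m\ge3$ and consider databases for $P_m$ with at most $N$ tuples. Let $\mathrm{Cyc}_m(N)$ be $N$ plus the largest border size of $\operatorname{tr}(W_1\cdots W_m)$. Let $\mathrm{Path}_{\phi,m}(N)$ be $N$ plus the largest value of $\mathrm{Cof}_\phi(\mathbf D)$, over all attachments of the features to $B_0$ and $B_m$.

**Corollary 3.6** *If $\phi$ has finite rank, then $\mathrm{Path}_{\phi,m}(N)=\Theta(N)$. Otherwise*
$$\mathrm{Path}_{\phi,m}(N)=\Omega(\mathrm{Cyc}_m(N)).$$
*The indicator of $x=y$ attains this bound, and $\max(x-y,0)$ attains it up to a factor $O(\log N)$. Moreover, $\mathrm{Cyc}_m(N)=\Omega(N^{\omega/2})$, where $\omega$ is the exponent of matrix multiplication.*

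So no basis function has a cost strictly between those of paths and of cycles, whatever the latter turns out to be. The $k$-Cycle Hypothesis [5] asserts that the exponent of cycle detection tends to $2$ with the cycle length. If the same is true of $\mathrm{Cyc}_m$, then no function of infinite rank has circuits of size $O(N^{2-\varepsilon})$ on all paths. We do not assume this.

For algorithms like **F**, a direct argument gives the quadratic bound. A *plan* is a rooted binary tree whose leaves are the relations. A circuit *follows* the plan if its gates can be assigned to nodes as follows. Each weight sits at the leaf of its relation, and the output sits at the root. Each operation either forms a linear combination of two gates at its own node, or multiplies a gate of the left child by a gate of the right child. Aggregation over a factorisation with one f-tree has this form.

**Proposition 3.7** *Let $\phi(x,y)$ have infinite rank, with features at the two ends of $P_4$. Over databases of size $N$ and all encodings, the worst-case size of the smallest circuit for $\mathrm{Agg}_{\mathbf D}(\phi\circ e)$ that follows a plan is $\Theta(N^2)$.*

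This matches the exponent of [19, Theorem 3.8] for every such $\phi$. It cannot extend to general circuits, because splitting values by degree counts four-cycles with $O(N^{3/2})$ operations [4]. Corollary 3.6 gives the bound that survives such techniques.

## 3.3 Products of Interactions and Other Losses

A single interaction of infinite rank is enough to express every join.

**Corollary 3.8** *Let $\phi(x,y)$ have infinite rank and let $Q'$ be any join query. There are a star query $Q$ and a product $\Phi$ of copies of $\phi$ with the following property. For every database $\mathbf D'$ for $Q'$, there is a database $\mathbf D$ for $Q$ of the same size such that the weighted count of $Q'(\mathbf D')$ has border size $O(\mathrm{Cof}_\Phi(\mathbf D)+|\mathbf D|)$.*

Schleich also asks which other learning methods benefit from factorisation [19, Section 7.2.2]. Consider the objective
$$J(\theta)=\sum_{t\in Q(\mathbf D)}w(t)\,\ell\big(\theta_0+\theta_1x_1(t)+\theta_2x_2(t)\big)$$
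with real features. For regression, $x_2$ can be the label and $\theta_2=-1$. An *exponential polynomial* is a finite sum of terms $p(u)e^{\lambda u}$, with complex polynomials $p$ and $\lambda\in\mathbb C$.

**Corollary 3.9** *Let $\ell:\mathbb R\to\mathbb R$ be continuously differentiable, and fix $\theta$ with $\theta_1\theta_2\ne0$. If $\ell$ is an exponential polynomial, then $\nabla J(\theta)$ has circuits of size $O(|\mathbf D|^{\mathit{fhtw}(Q)})$. Otherwise, if $\nabla J(\theta)$ has circuits of size $s$ for all encodings, then*
$$\underline L\big(\mathrm{Agg}_{\mathbf D}(\mathrm{Eq}_{\{1,2\}})\big)=O(s+|\mathbf D|).$$

The squared and exponential losses are in the first class. The logistic and Huber losses are in the second, since they do not extend to entire functions.

# Chapter 4. Related work

Our results connect learning over joins with the structure theory of arrays of high rank. We discuss the two areas in turn.

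## 4.1 Machine learning over joins

The starting point is the treatment of basis functions in **F** [19, 20], which builds on the size bounds of Olteanu and Závodný [18]. Abo Khamis et al. [3] extend factorised learning to polynomial models and factorisation machines.

The closest work is that on aggregates with additive inequalities [1]. It supports the hinge and Huber losses, evaluates $P_3$ with an inequality between its ends in time $O(N^{3/2}\log N)$, and proves lower bounds for particular queries under $k$-SUM hardness. Our upper bound for $\max(x-y,0)$ uses the standard range decomposition behind such algorithms. Our lower bound differs in that it covers every function of infinite rank, on every database, with constant overhead. Approximation algorithms for learning over joins [2, 15] solve a relaxed problem to which it does not apply.

Lower bounds are known for semiring circuits [13] and for factorised representations [8]. Those models have no cancellation, whereas our reduction depends on it. The rank argument in Proposition 3.7 is a standard one, used for tensor networks by Austrin, Kaski and Kubjas [7]. The dimension count in Example 3.4 is also classical [10].

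## 4.2 Unavoidable structure in arrays of high rank

Ding, Oporowski, Oxley and Vertigan [11] show that a matrix over a fixed finite alphabet with many distinct columns contains a large diagonal or triangular pattern. This gives the two-feature case of Theorem 3.3 for functions with finitely many values. It does not apply to the sigmoid, and we know of no earlier result for arbitrary values.

Kazhdan and Ziegler [17] and Bik, Danelon, Draisma and Eggermont [9] prove that tensors of high strength specialise to all small tensors. They allow arbitrary linear maps, which are too dense for our purpose. Karam [16] and Draisma and Karam [12] find small subtensors of high rank, and Karam's proofs also separate the case of slices of bounded rank. Their conclusions concern the rank of the subtensor, while ours prescribes its entries. Scaling a triangular matrix to a diagonal one is a familiar degeneration in algebraic complexity [10].

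# Chapter 5. Conclusions and Future Work

## 5.1 Conclusions

For exact circuits, finite rank is the only property of a basis function that spares the learner an extra equi-join on all queries. Every other function contains an equality predicate, at constant overhead and in the sense of border complexity. In this measure, a faster circuit for any one such function over paths is also a faster circuit for counting cycles.

## 5.2 Future Work

We do not know whether border size can be replaced by circuit size in Theorem 3.1. The obstacle is a pole that the available feature values do not reach. It also remains open whether infinite partition rank forces the equality on all $k$ features, and what the right analogue of Theorem 3.3 is at finite precision.

# Appendix. Proofs

## Proof of Theorem 3.3

We first prove two lemmas over an arbitrary algebraically closed field $K$ of characteristic zero. All closures are Zariski closures. Besides the Nullstellensatz and the infinite Ramsey theorem, we use two standard facts [14].

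**(G1)** A finitely generated field $L\supsetneq K$ is the function field of a normal projective variety. Each prime divisor of this variety defines a discrete valuation $\nu$ of $L$ that is trivial on $K$. Call $\nu$ a *pole* of $f$ if $\nu(f)<0$. Each $f$ has finitely many poles. The functions whose poles lie in a fixed finite set and have bounded order form a finite-dimensional $K$-space.

**(G2)** A tensor product over $K$ of finitely many extension fields of $K$ is an integral domain.

### Two features

**Lemma A.1** *If $\phi:X\times Y\to K$ has infinite rank, then the identity matrix $I_n$ lies in $\mathcal S_{2,n}(\phi)$ for all $n$.*

*Proof.* For a list of rows $\mathbf x=(x_1,\dots,x_j)$, write $\mathrm{col}(y)=(\phi(x_i,y))_{i\le j}$. Let $B(\mathbf x)\subseteq K^j$ be the closure of the set of vectors $\alpha\,\mathrm{col}(y)+\beta\,\mathrm{col}(y')$. It is closed under scalar multiplication. It contains $z-z'$ whenever $z$ and $z'$ lie in the closure of the set of columns. Let $\delta_j=(0,\dots,0,1)\in K^j$.

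*A sufficient condition.* It is enough to find a sequence $x_1,x_2,\dots$ such that
$$\delta_j\in B(x_1,\dots,x_j)\quad\text{for all }j.\tag{1}$$

To see this, let $G_j$ be the set of $j\times j$ matrices $\operatorname{diag}(\gamma)M$, where each column of $M$ has the form $\alpha\,\mathrm{col}(y)+\beta\,\mathrm{col}(y')$ on the rows $x_1,\dots,x_j$. These matrices are sums of two scaled subarrays. The closure $\overline{G_j}$ contains $\operatorname{diag}(\gamma)M$ whenever the columns of $M$ lie in $B(x_1,\dots,x_j)$. In particular, $I_1\in\overline{G_1}$.

Take $H=\operatorname{diag}(\gamma)M\in G_{j-1}$ and $\varepsilon\ne0$. Extend the columns of $M$ to the row $x_j$, and call the new entries $r$. Append the column $\varepsilon^{-1}\delta_j$ and put $\gamma_j=\varepsilon$. This shows that
$$\begin{pmatrix}H&0\\ \varepsilon r&1\end{pmatrix}\in\overline{G_j}.$$
By closedness, the same holds for $\varepsilon=0$. Hence $H\oplus(1)\in\overline{G_j}$ for all $H\in G_{j-1}$, and so for all $H\in\overline{G_{j-1}}$. Induction gives $I_j\in\overline{G_j}$.

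*The field of rows.* Call $Y'\subseteq Y$ *small* if $\phi$ has finite rank on $X\times Y'$. Finite unions of small sets are small, and $Y$ is not small. So some ultrafilter $\mathcal W$ on $Y$ contains no small set.

Let $F=K^Y/\mathcal W$ be the field of functions $Y\to K$ modulo agreement on a set in $\mathcal W$. Let $f_x\in F$ be the class of $\phi(x,\cdot)$, and let $L\subseteq F$ be the field generated over $K$ by all $f_x$. For chosen rows, write $f_i=f_{x_i}$ and $\mathbf f=(f_1,\dots,f_j)$.

Call $z\in K^j$ a *specialisation* of $\mathbf f$ if every polynomial over $K$ that vanishes at $\mathbf f$ vanishes at $z$. A polynomial that vanishes on all columns vanishes at $\mathbf f$. Therefore every specialisation lies in the closure of the set of columns.

We distinguish four cases. In the first three, we extend any $x_1,\dots,x_{j-1}$ by a row $x_j$ that satisfies (1).

*Case 1: the $f_x$ span a finite-dimensional $K$-space.* Choose a basis $f_{b_1},\dots,f_{b_r}$, possibly empty, and write $f_x=\sum_l c_l(x)f_{b_l}$. Put
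$$v(y)=(\phi(b_l,y))_{l\le r},\qquad \psi(x,y)=\phi(x,y)-\sum_l c_l(x)\,v_l(y).$$
Each $\psi(x,\cdot)$ vanishes on a set in $\mathcal W$. The ideal of relations among $f_{b_1},\dots,f_{b_r}$ is finitely generated, so $v(y)$ is a specialisation of this tuple for all $y$ in some $Y_0\in\mathcal W$.

Let $Y'$ consist of those $y\in Y_0$ with $\psi(x_i,y)=0$ for all $i<j$. It belongs to $\mathcal W$ and is therefore not small. So $\psi(x_j,y)\ne0$ for some $x_j\in X$ and $y\in Y'$.

The vector $z=(\sum_lc_l(x_i)v_l(y))_{i\le j}$ is a specialisation of $\mathbf f$, since $z$ and $\mathbf f$ are the images of $v(y)$ and $(f_{b_l})_l$ under the same linear map. Now $\mathrm{col}(y)-z=\psi(x_j,y)\,\delta_j$, which gives (1).

*Case 2: $L$ is not finitely generated over $K$.* Choose $x_j$ with $f_j\notin L'=K(f_1,\dots,f_{j-1})$. There is an $L'$-embedding of $L'(f_j)$ into an algebraic closure of $F$ that sends $f_j$ to some $f'\ne f_j$. If $f_j$ is transcendental over $L'$, take $f'=f_j+1$. Otherwise take another root of its minimal polynomial, which is separable of degree at least two.

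By the Nullstellensatz, there is a $K$-algebra homomorphism
$$K\big[f_1,\dots,f_j,f',(f_j-f')^{-1}\big]\to K.$$
The images of $\mathbf f$ and of $(f_1,\dots,f_{j-1},f')$ are both specialisations of $\mathbf f$. They differ exactly in the last coordinate, which gives (1).

If neither case applies, then $L$ is finitely generated and $L\ne K$, and the $f_x$ span an infinite-dimensional space. By (G1), one of the next two cases applies.

*Case 3: infinitely many valuations are poles of some $f_x$.* Choose $x_j$ and a pole $\nu$ of $f_j$ that is not a pole of $f_1,\dots,f_{j-1}$. Let $P$ be a polynomial that vanishes on $B(x_1,\dots,x_j)$. This set is closed under scalar multiplication, so each homogeneous component of $P$ vanishes on all columns, and hence at $\mathbf f$. Therefore
$$P(f_1/f_j,\dots,f_{j-1}/f_j,1)=0.$$
The first $j-1$ arguments lie in the maximal ideal of the valuation ring of $\nu$. Reducing modulo this ideal gives $P(\delta_j)=0$. As $P$ was arbitrary, (1) follows.

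*Case 4: for some $\nu$, the values $\nu(f_x)$ are unbounded below.* We show directly that $\mathcal S_{1,n}(\phi)$ contains every matrix. Let $P$ be a non-zero polynomial of degree at most $d$ in the entries of an $n\times n$ matrix. Choose $x_1,\dots,x_n$ so that the numbers $o_i=-\nu(f_i)$ satisfy $o_i>d\sum_{l<i}o_l$.

The monomials $\mathbf f^a$ with $a\in\{0,\dots,d\}^n$ have distinct valuations, so they are linearly independent over $K$. Hence so are the functions $y\mapsto\mathrm{col}(y)^a$ on $Y$. It follows that the products $\prod_{j\le n}\mathrm{col}(y_j)^{a^{(j)}}$ are linearly independent on $Y^n$. The function $P\big((\phi(x_i,y_j))_{i,j}\big)$ is a non-trivial linear combination of them, so it is non-zero somewhere. Thus no non-zero polynomial vanishes on $\mathcal S_{1,n}(\phi)$. □

### Slices of bounded rank

A *slice* of a function is obtained by fixing one argument.

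**Lemma A.2** *Let $k\ge3$. Suppose that $\phi:X_1\times\dots\times X_k\to K$ has infinite rank and all its slices have rank at most $r$. Then there is a constant $c$ with $\mathrm{Eq}_{[k]}\in\mathcal S_{c,n}(\phi)$ for all $n$.*

*Proof. Step 1: large boxes.* We choose ultrafilters $\mathcal W_j$ on $X_j$ for $j=2,\dots,k$ in turn. Call $Y\subseteq X_j$ small if $\phi$ has finite rank on
$$X_1\times Y_2\times\dots\times Y_{j-1}\times Y\times X_{j+1}\times\dots\times X_k$$
for some sets $Y_i\in\mathcal W_i$. Finite unions of small sets are small, and $X_j$ is not small by induction. Let $\mathcal W_j$ contain no small set.

A *large box* is a set $Y_2\times\dots\times Y_k$ with all $Y_j\in\mathcal W_j$. Finite intersections of large boxes are large. By construction, $\phi$ has infinite rank on the product of $X_1$ with any large box.

Put $F_j=K^{X_j}/\mathcal W_j$. A finite-rank function of the arguments in $J\subseteq\{2,\dots,k\}$ is an element of $\bigotimes_{j\in J}K^{X_j}$. It therefore has a *class* in $\bigotimes_{j\in J}F_j$, which is a domain by (G2). Taking classes is a ring homomorphism. A function of class zero is a finite sum of products that each have a factor of class zero, so it vanishes on a large box.

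*Step 2: the classes $s_a$ of the slices $\phi(a,\cdot)$, $a\in X_1$, span a finite-dimensional space.* For $j\ge2$, let $E_j(a)$ be the smallest subspace of $F_j$ such that $s_a$ lies in the tensor product of $E_j(a)$ with the other $F_i$. It is finite-dimensional. Every $s_a$ lies in $\bigotimes_j\sum_{a'}E_j(a')$, so it suffices to show that each of these sums is finite-dimensional.

Suppose that the sum for $j$ is not. Choose $a_0,\dots,a_r$ and linear functionals $\mu_0,\dots,\mu_r$ on $F_j$ such that $\mu_p$ vanishes on $E_j(a_q)$ for $q<p$, but not on $E_j(a_p)$. Let $z$ denote the arguments other than $1$ and $j$. There is at least one, since $k\ge3$. Define
$$g_{pq}(z)=\mu_p\big(\text{class of }\phi(a_q,\cdot,z)\text{ in }F_j\big).$$
This function has finite rank, and its class is $(\mu_p\otimes\mathrm{id})(s_{a_q})$. The class is zero for $q<p$ and non-zero for $q=p$.

So $\det(g_{pq})$ has non-zero class and is non-zero at some $z$. For this $z$, the $r+1$ functions $\phi(a_q,\cdot,z)$ are linearly independent. This contradicts the bound $r$ on the rank of slices.

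*Step 3: subtracting a function of finite rank.* Choose a basis $s_{b_1},\dots,s_{b_h}$ of the space in Step 2, and write $s_a=\sum_lc_l(a)s_{b_l}$. Put
$$\lambda(x_1,\dots,x_k)=\sum_lc_l(x_1)\,\phi(b_l,x_2,\dots,x_k),\qquad\psi=\phi-\lambda.$$
The function $\lambda$ has finite rank. Each $\psi(a,\cdot)$ has class zero and so vanishes on a large box $Z(a)$. By Step 1, $\psi$ does not vanish identically on the product of $X_1$ with any large box.

We can thus choose points $p^1,p^2,\dots$ with $\psi(p^i)\ne0$ and $(p^i_2,\dots,p^i_k)\in\bigcap_{l<i}Z(p^l_1)$. Define
$$T(i_1,\dots,i_k)=\psi(p_1^{i_1},\dots,p_k^{i_k}).$$
Then $T$ is non-zero on the diagonal, and it is zero whenever $i_1$ is smaller than all other indices. Its slices have rank at most $r'=r+\operatorname{rank}\lambda$.

*Step 4: $T$ is diagonal on a subsequence.* The *type* of $(i_1,\dots,i_k)$ is the ordered partition of $[k]$ into blocks of equal indices. By Ramsey's theorem, we may pass to an infinite subsequence of the points on which the type determines whether $T$ vanishes.

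We first show that $T$ vanishes on all types with $k$ blocks. It vanishes on one of them by Step 3. If it did not vanish on all, then a vanishing and a non-vanishing type would differ by swapping two neighbouring positions $u,v$. Say that $T$ is non-zero when $i_u<i_v$.

Fix the other indices according to these types, leaving a long gap for $i_u$ and $i_v$. Within the gap, put $i_u=g+2a$ and $i_v=g+2a'+1$ for $0\le a,a'\le r'$. The resulting matrix is non-zero exactly when $a\le a'$. It has rank $r'+1$ and lies within a slice, a contradiction.

Now suppose that $T$ is non-zero on a type with at least two blocks, and take such a type with the most blocks. It has a block $J$ with $2\le|J|<k$. Fix the indices outside $J$ according to this type. Let those in $J$ range over $r'+1$ consecutive values in the gap reserved for $J$.

The diagonal entries of this subarray have the chosen type and are non-zero. All other entries have types with more blocks and are zero. The subarray thus has rank $r'+1$ and lies within a slice, again a contradiction.

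So $T$ is diagonal with non-zero diagonal entries. Restricting it to $[n]^k$ and scaling the first index gives $\mathrm{Eq}_{[k]}$. This expresses $\mathrm{Eq}_{[k]}$ as one scaled subarray of $\phi$ plus $\operatorname{rank}\lambda$ arrays of rank at most one. Each of the latter is also a scaled subarray, obtained from a constant encoding at a point where $\phi\ne0$. Take $c=1+\operatorname{rank}\lambda$. □

### The general case

For $k=2$, the theorem is Lemma A.1. In general, for $U\subseteq[k]$, let $\rho(U)$ be the supremum of the ranks of the functions obtained from $\phi$ by fixing all arguments outside $U$. We have $\rho([k])=\infty$, and $\rho(U)\le1$ for $|U|\le1$. Take a minimal $U$ with $\rho(U)=\infty$, so that $|U|\ge2$.

For each $s\in\mathbb N$, fix the arguments outside $U$ to obtain a function $\phi_s$ of rank at least $s$. By minimality, the slices of all $\phi_s$ have rank at most $r=\max_{j\in U}\rho(U\setminus\{j\})<\infty$.

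Let $\mathcal V$ be a non-principal ultrafilter on $\mathbb N$. The ultrapower $K=\mathbb C^{\mathbb N}/\mathcal V$ is an algebraically closed field containing $\mathbb C$. Define $\phi^*:\prod_{j\in U}X_j^{\mathbb N}\to K$ by sending a sequence $(x^s)_s$ of argument tuples to the class of $(\phi_s(x^s))_s$. Combining the rank decompositions of slices term by term shows that all slices of $\phi^*$ have rank at most $r$.

We check that $\phi^*$ has infinite rank. The $j$-th *flattening* of a function is the matrix with rows indexed by argument $j$ and columns indexed by the other arguments. Its rank is at most that of the function. Conversely, if all flattenings have rank at most $t$, the function lies in the tensor product of their column spaces and has rank at most $t^{|U|}$.

So for any $t$ and all large $s$, some flattening of $\phi_s$ has a non-zero minor of order $t+1$. The same $j$ works for all $s$ in a set in $\mathcal V$. The sequences of rows and columns of these minors give a non-zero minor of order $t+1$ in the $j$-th flattening of $\phi^*$.

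Lemma A.1 if $|U|=2$, or Lemma A.2 if $|U|\ge3$, now gives a constant $c$ such that the equality array on $[n]^U$ lies in $\mathcal S_{c,n}(\phi^*)$ for all $n$.

It remains to return to $\mathbb C$. View arrays on $[n]^U$ as arrays on $[n]^k$ that ignore the other indices. A scaled subarray of $\phi_s$ is then a scaled subarray of $\phi$. A sum of $c$ scaled subarrays of $\phi^*$ is therefore the class of a sequence of sums of $c$ scaled subarrays of $\phi$. Every complex polynomial that vanishes on $\mathcal S_{c,n}(\phi)$ thus vanishes on $\mathcal S_{c,n}(\phi^*)$, and in particular at $\mathrm{Eq}_U$. Hence $\mathrm{Eq}_U\in\mathcal S_{c,n}(\phi)$. □

## Proof of Proposition 3.2

Take a scaled subarray $T$ with factors $\alpha_j$ and encoding $e$. For each $j$, choose one relation that contains $A_j$, and multiply the weight of each of its tuples $t$ by $\alpha_j(t.A_j)$. This rescaling of the variables turns $\mathrm{Agg}_{\mathbf D}(\phi\circ e)$ into $\mathrm{Agg}_{\mathbf D}(T)$.

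By Proposition 2.2(2), the claimed bound holds for all sums of $c$ scaled subarrays. The map $T\mapsto\mathrm{Agg}_{\mathbf D}(T)$ is linear, so by Proposition 2.2(1) the bound holds on their closure. □

## Proof of Theorem 3.1

*Part 1.* Read a factorisation of size $O(|\mathbf D|^{\mathit{fhtw}(Q)})$ [18], annotated with the weights, with sums in place of unions. This gives a circuit for $\mathrm{Agg}_{\mathbf D}(1)$. Each entry of $C$ and $a$ aggregates a function of finite rank. It is thus a sum of $O(1)$ copies of $\mathrm{Agg}_{\mathbf D}(1)$ with rescaled weights. Cramer's rule then gives $\theta$ with $O(1)$ further operations.

*Part 2.* The first bound follows from Theorem 3.3 and Proposition 3.2.

For the second, fix an encoding $e$ of the features of $\mathbf D$. By linear independence, there are points $p_1,\dots,p_b$ for which $P=(\phi_i(p_l))_{i,l}$ is invertible. Extend $e$ by encoding the identifier $n+l$ with the coordinates of $p_l$.

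Since $Q$ is connected, $Q(\mathbf D^+)$ consists of $Q(\mathbf D)$ and $b$ new tuples. Let $\Delta$ be the diagonal matrix of their weights, and let $C$ be the cofactor matrix of $\mathbf D^+$. With the old weights set to $0$ and the new ones to $1$, we have $C=PP^T$. So $\det C$ is not the zero polynomial.

We use the learner $b+1$ times. In run $l\in[b]$, the label is $1$ on the identifier $n+l$ and $0$ elsewhere. The resulting parameter vectors are the columns of $\Theta=C^{-1}P\Delta$. In the last run, the label is $1$ on $[n]$ and $0$ elsewhere. It returns $\theta=C^{-1}a$ with $a_i=\mathrm{Agg}_{\mathbf D}(\phi_i\circ e)$. Hence
$$a=P\,\Delta\,\Theta^{-1}\theta.$$
This is a circuit of size $(b+1)\,\mathrm{Learn}(\mathbf D^+)+O(1)$ for the polynomial $\mathrm{Agg}_{\mathbf D}(\phi\circ e)$. Remove its divisions by Proposition 2.2(3), and then set the new weights to $0$. □

## Proof of Proposition 3.5

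Suppose that some $j$ lies in $U'\setminus U$. The $j$-th flattening of a scaled subarray of $\phi$ has rank at most $1$. It therefore has rank at most $c$ throughout $\mathcal S_{c,n}(\phi)$. For $\mathrm{Eq}_{U'}$, it has rank $n$.

Suppose instead that $U'\subsetneq U$, and fix the index at a position in $U\setminus U'$. The resulting slice of a scaled subarray has rank at most $1$, so the flattenings of this slice have rank at most $c$ throughout $\mathcal S_{c,n}(\phi)$. For $\mathrm{Eq}_{U'}$, the flattening of this slice at a position in $U'$ has rank $n$.

Both cases are impossible for $n>c$. □

## Proof of Corollary 3.6

The finite-rank case follows as in Theorem 3.1(1), since $\mathit{fhtw}(P_m)=1$. For infinite rank, attach one feature of $U$ to $B_0$ and all other features to $B_m$. Then $\mathrm{Agg}_{\mathbf D}(\mathrm{Eq}_U)=\operatorname{tr}(W_1\cdots W_m)$, and Theorem 3.1(2) applies.

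For the indicator of $x=y$, rename the identifiers in the columns $B_0$ and $B_m$ according to their encoded values, and add up the weights of tuples that merge. After at most $N$ additions, the aggregate is a trace over a database of size at most $N$.

For $\max(x-y,0)$, number the occurring feature values in increasing order with $O(\log N)$ bits. We have $x>y$ exactly when there is a position, necessarily unique, at which the earlier bits agree, $x$ has bit $1$, and $y$ has bit $0$. Multiplying these indicators by $x-y$ writes the array as a sum of $O(\log N)$ scaled subarrays of equality. Now apply Proposition 3.2.

For the last claim, let $R_1,R_2,R_3$ be complete on $q=\Theta(\sqrt N)$ identifiers, and set the remaining $W_i$ to the identity. The trace becomes the $q\times q$ matrix multiplication tensor. The trilinear part of a polynomial with a division-free circuit of size $s$ has tensor rank $O(s)$, by the Baur–Strassen theorem and bilinearisation [10]. Border size $s$ therefore implies border rank $O(s)$. By Bini's theorem, this border rank is at least $q^\omega$ [10]. □

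## Proof of Proposition 3.7

For the upper bound, propagate the weights along the path once for each value of $B_0$. Then combine the results with the values of $\phi$ as coefficients.

For the lower bound, let $\mathbf D$ be the union of two databases on disjoint identifiers, each with $n$ tuples per relation.

In the first, $B_1$ and $B_3$ are constant, and $B_0,B_2,B_4$ take $n$ values each. Encode the ends so that $\phi$ gives an invertible $n\times n$ matrix $M$. If $u,p,q,v$ are the weight vectors of $R_1,\dots,R_4$, this part contributes $(u^TMv)(p^Tq)$.

In the second, $B_0,B_2,B_4$ are constant, and $B_1,B_3$ take $n$ values each. Encode the ends at a point where $\phi\ne0$. This part contributes a non-zero multiple of $(u'^Tp')(q'^Tv')$.

For a split of the four relations into two pairs, arrange the coefficients of the aggregate in a matrix. Its rows are indexed by the monomials of one pair, and its columns by those of the other. For the splits $\{1,2\}|\{3,4\}$ and $\{1,3\}|\{2,4\}$, it contains $M\otimes I_n$. For $\{1,4\}|\{2,3\}$, it contains a non-zero multiple of $I_n\otimes I_n$. Its rank is thus always at least $n^2$.

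Every plan has a node whose two children are leaves. The output has the form $\sum_g g\,h_g$, where $g$ ranges over the product gates at this node and $h_g$ involves only the other two relations. So there are at least $n^2$ such gates, while $|\mathbf D|=8n$. □

## Proof of Corollary 3.8

Rename the attributes of $Q'$ apart. Then $Q'$ is a Cartesian product subject to $s$ equalities between pairs of attributes. Add to all relations one common attribute with a single value. This turns the product into a star query $Q$ and $\mathbf D'$ into $\mathbf D$.

Attach two new features $x_l,y_l$ to the two sides of the $l$-th equality, and put $\Phi=\prod_{l\le s}\phi(x_l,y_l)$. A tensor product of $s$ scaled subarrays of $\phi$ is a scaled subarray of $\Phi$. By Theorem 3.3 and continuity, $I_n^{\otimes s}\in\mathcal S_{2^s,n}(\Phi)$. Its aggregate is the weighted count of $Q'(\mathbf D')$, so Proposition 3.2 gives the claim. □

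## Proof of Corollary 3.9

Put $\phi(x_1,x_2)=\ell'(\theta_0+\theta_1x_1+\theta_2x_2)$. The components of $\nabla J(\theta)$ aggregate $\phi$, $x_1\phi$ and $x_2\phi$. If $\ell$ is an exponential polynomial, these have finite rank, and the argument for Theorem 3.1(1) applies.

Conversely, if $\phi$ has finite rank, then the translates of $\ell'$ span a finite-dimensional space. Every finite-dimensional translation-invariant space of continuous functions on $\mathbb R$ consists of exponential polynomials [6]. So $\ell'$ is an exponential polynomial, and hence so is $\ell$.

For any other loss, $\phi$ thus has infinite rank. Proposition 2.2(3) gives $\mathrm{Cof}_\phi(\mathbf D)=O(s+|\mathbf D|)$. The claim follows from Theorem 3.3 and Proposition 3.2. □
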